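\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\sign}{sign}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\title{Binary ReLU networks need no extra width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every ReLU network on $[0,1]^d$ of width $w\ge\max\{d,6\}$ can be uniformly approximated by networks of the same width in which every weight and every shift equals $\pm a$, where $a$ is an absolute constant. The depth that we use is optimal up to an absolute constant factor. It follows that for $d\ge5$ the minimal width of universal binary networks is $d+1$, as it is for real weights. Least squares over binary networks inherits the risk bounds of real networks of the same width and attains the minimax rate for $\beta$-smooth functions with no logarithmic factor.
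\end{abstract}

\section{Introduction}
A device that runs a neural network has to store the weights and the activations of the current layer. Binary weights reduce the first cost to one bit per connection, while the second is governed by the width. The known ways of making a network binary save on the first cost by raising the second: a weight is written as a sum of signs, and each neuron is repeated so that there are enough signs to add. This applies even to the weight $0$. It is natural to ask whether binary networks really have to be wider than the networks that they replace.

Our starting point is the work of Beknazaryan \cite{B}, where networks with weights in $\{0,\pm\frac12,\pm1,2\}$ are turned into networks with weights $\pm\frac14$ that are $32$ times wider. The closest result for weights of arbitrary precision is the depth--precision tradeoff of Ou, Schenkel and B\"olcskei \cite{OSB}, which exchanges bits for layers but enlarges the width by a constant factor. In \cite{DL} each $t$-bit weight is replaced by a subnetwork of width $O(t)$, and in \cite{SR} a given network is approximated by pruning a random binary network that is wider and deeper by polylogarithmic factors. Smooth functions are approximated in \cite{GL} by networks of growing width whose nonzero parameters are $\pm\frac12$. Apart from \cite{B}, all of these works allow zero weights. For real weights much more is known: the minimal width for universal approximation was found in \cite{HS} and \cite{KMP}, the metric entropy of networks in \cite{OB}, and the optimal approximation and regression rates on H\"older balls in \cite{N}. For $\beta\le1$, optimal rates with at least two bits per weight and a specially designed activation function are given in \cite{LSYZ}.

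We prove that from width $6$ on no widening is necessary. A real network can be replaced by a binary one without adding a neuron to its width, without zero weights and without real shifts or output factors. Each real layer costs a bounded number of binary layers per bit of accuracy, uniformly in the width and in the input dimension, and this is optimal. For the networks without shifts considered in \cite{B}, at most two additional neurons suffice. The statement resembles the Solovay--Kitaev theorem on products of quantum gates \cite{DN}, and in particular its version without inverses \cite{BG}. The proof is different, since our group is not compact and since all intermediate values have to pass through the activation function.

\textit{Notation.} We write $|v|$ for the Euclidean norm of a vector, $\|W\|$ for the operator norm of a matrix or a linear form, and $\|f\|_\infty$ for the supremum of $|f|$ over $[0,1]^d$. The vector of ones is $\one$, the unit vectors are $e_i$, and $[m]=\{1,\dots,m\}$. Logarithms are to base $2$.

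\section{Function approximation with binary ReLU networks of a given width}

Let $\sigma(x)=\max\{0,x\}$, applied to each coordinate. Denote by $\cG(L,w)$ the class of networks $f:[0,1]^d\to\R$ given by
\[
y_0=x,\qquad y_{i+1}=\sigma(W_iy_i+v_i)\quad(0\le i<L'),\qquad f(x)=W_{L'}y_{L'}+v_{L'},
\]
with $L'\le L$ hidden layers of at most $w$ neurons each. The class $\cF(L,w)$ is defined in the same way, except that $y_0=(1,x)$ and there are no shifts $v_i$. A subscript $\mathcal A\subset\R$ means that all entries of all $W_i$, and in the first class also of all $v_i$, belong to $\mathcal A$. In particular, if $0\notin\mathcal A$, then no connection may be left out. The binary approximations of \cite{B} rest on the following inclusion, which is established in the proof of Theorem 2.2 there.

\begin{theorem}[\cite{B}]\label{prev}
For $w\ge d+1$ we have $\cF_{\{0,\pm1/2,\pm1,2\}}(L,w)\subset\cF_{\{\pm1/4\}}(L+5,32w)$.
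\end{theorem}

Our main result removes the factor in the width and applies to arbitrary real weights. We measure the size of the parameters of a network $f$ by
\[
\rho(f):=\big(1+\max_i|v_i|\big)\prod_i\max\{1,\|W_i\|\}.
\]

\begin{theorem}\label{main}
There are absolute constants $a\in(\frac14,\frac12)$ and $C$ such that the following holds for all $d,L\ge1$ and $\varepsilon\in(0,\frac12]$, with
\[
D=\Big\lceil CL\log\frac{wL\rho(f)}{\varepsilon}\Big\rceil .
\]
\begin{enumerate}
\item[(i)] If $w\ge\max\{d,6\}$ and $f\in\cG(L,w)$, then there is a network $g\in\cG_{\{\pm a\}}(D,w)$ with $\|f-g\|_\infty\le\varepsilon$.
\item[(ii)] If $w\ge\max\{d+1,4\}$ and $f\in\cF(L,w)$, then there is a network $g\in\cF_{\{\pm a\}}(D,w')$ with $\|f-g\|_\infty\le\varepsilon$, where $w'$ is the even one of the numbers $w+1$ and $w+2$.
\end{enumerate}
\end{theorem}

\begin{remark}
A network with parameters $\pm a$ is a network with parameters $\pm1$, activation function $a\sigma$ and output factor $a$. In part (ii) all these factors can be moved to the output, which gives a scaled network with weights $\pm1$ as in \cite{B}. Our constant is $a=2^{-1-1/\nu}$, where $\nu$ is a large even integer. We do not know whether part (i) holds with $a=\frac14$, nor what happens for widths between $2$ and $5$.
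\end{remark}

\begin{remark}
For odd $w$, all entries of a product of $w\times w$ sign matrices are odd. No such product is a multiple of the identity or has a zero entry. Thus, in contrast to Theorem \ref{prev}, even copying a layer cannot be done by exact cancellation of signs.
\end{remark}

For networks with parameters in $[-B,B]$ the depth in Theorem \ref{main} cannot be improved. Put
\[
D(L,w,B,\varepsilon):=L\big(L\log(Bw)+\log(1/\varepsilon)\big).
\]

\begin{theorem}\label{sharp}
Let $w\ge\max\{d,6\}$, $L\ge1$, $B\ge1$ and $\varepsilon\in(0,\frac12]$. Let $D^*$ be the least $D$ such that every network in $\cG_{[-B,B]}(L,w)$ is within $\varepsilon$ of $\cG_{\{\pm a\}}(D,w)$ in the norm $\|\cdot\|_\infty$. Then
\[
D^*\le C_0\,D(L,w,B,\varepsilon),
\]
and if $w,L\ge60$ and $\varepsilon<\frac14$, then also $D^*\ge c_0\,D(L,w,B,\varepsilon)$. Here $c_0,C_0>0$ are absolute constants, and the lower bound holds for every two-element set in place of $\{\pm a\}$.
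\end{theorem}

By Theorem \ref{main}, real and binary networks of a given width $w\ge\max\{d,6\}$ have the same uniform closure. This determines the minimal width of universal binary networks.

\begin{corollary}\label{width}
For $d\ge5$ the class $\bigcup_D\cG_{\{\pm a\}}(D,w)$ is dense in $C([0,1]^d)$ if and only if $w\ge d+1$. For $d\ge6$ and $1\le p<\infty$ it is dense in $L^p([0,1]^d)$ if and only if $w\ge d$.
\end{corollary}

Rates of approximation carry over as well. Let $\mathcal C^\beta_d(K)$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $K$, those of the highest order being H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $K$.

\begin{corollary}\label{holder}
There is a constant $C=C(\beta,d,K)$ such that for all $w\ge C$ and $D\ge C\log w$, and for $\cH$ equal to $\cG_{\{\pm a\}}(D,w)$ or to $\cF_{\{\pm a\}}(D,w)$,
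\[
C^{-1}(w^2D)^{-\beta/d}\le\sup_{f_0\in\mathcal C^\beta_d(K)}\ \min_{g\in\cH}\|g-f_0\|_\infty\le C(w^2D)^{-\beta/d}.
\]
\end{corollary}

The real networks behind this corollary are those of \cite{N}. Unlike Corollary \ref{width}, it is not sensitive to constant factors in the width.

\section{Nonparametric regression with binary ReLU networks}
Suppose that we observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with
\[
Y=f_0(X)+\epsilon,
\]
where $X$ takes values in $[0,1]^d$, the noise $\epsilon$ is standard normal and independent of $X$, and $\|f_0\|_\infty\le F$ for some $F\ge1$. Given a finite class $\cH$, truncate its members to $[-F,F]$ and let $\hat f_n$ minimize $\sum_i(Y_i-f(X_i))^2$ over the truncated class. Its risk is $R(\hat f_n,f_0)=\EX(\hat f_n(X)-f_0(X))^2$, with $X$ independent of the sample. In \cite{B} the bound $Cn^{-2\beta/(2\beta+d)}\log^2n$ is obtained for sparse ternary networks. For binary networks we have the following result.

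\begin{theorem}\label{reg}
(i) Let $w\ge\max\{d,6\}$, $L\ge1$, $B\ge1$ and $\cH=\cG_{\{\pm a\}}(\lceil C_0D(L,w,B,1/n)\rceil,w)$. Then, for every $f_0$ and with an absolute constant $C$,
\[
R(\hat f_n,f_0)\le8\inf_{f\in\cG_{[-B,B]}(L,w)}\EX\big(f(X)-f_0(X)\big)^2+CF^2\,\frac{w^2L\,(L\log(Bw)+\log n)}{n}.
\]
(ii) Let $f_0\in\mathcal C^\beta_d(K)$ and let $\cH$ be as in Corollary \ref{holder}, with $n^{\frac d{2\beta+d}}\le w^2D\le2n^{\frac d{2\beta+d}}$. Then
\[
R(\hat f_n,f_0)\le C(\beta,d,K,F)\,n^{-\frac{2\beta}{2\beta+d}}.
\]
\end{theorem}

The numerator in (i) is the metric entropy bound for the real class $\cG_{[-B,B]}(L,w)$ at scale $1/n$, which is sharp by \cite{OB}. So the standard risk bound for real networks holds for binary networks of the same width, whatever the structure of $f_0$. The rate in (ii) is the minimax rate \cite{St}.

\section{Proofs}
We begin with six lemmas. A layer of $w$ neurons is described by its level $t$ and by $w-1$ differences $z$. Lemmas \ref{gates}--\ref{linear} show that sign matrices with constant row sums can act on $z$ almost arbitrarily, while a high level keeps the activation function from interfering. Lemma \ref{steer} uses the signs of the shifts to adjust the level. Lemma \ref{affine} makes the level carry data too, so that no neuron is wasted, and Lemma \ref{pump} serves to get started.

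In the lemmas and in the proof of Theorem \ref{main}, $C$ denotes absolute constants that may change from line to line. We assume $w\ge6$ and put
\[
m=w-1,\qquad k=\lfloor m/2\rfloor\ge2,\qquad\kappa=w-2k\in\{1,2\},\qquad m_0=\lfloor k/2\rfloor ,
\]
so that $3m_0\le m\le7m_0$. The letter $b$ always denotes an integer with $b\ge\log w$; hence $w^C\le2^{Cb}$. A matrix is \emph{$\gamma$-bounded} if it is invertible and both it and its inverse have norm at most $\gamma$. For $h=(h_0,\dots,h_m)\in\R^w$ let
\[
t=t(h)=h_0,\qquad z=z(h)=(h_1-h_0,\dots,h_m-h_0).
\]
This change of coordinates is $w$-bounded. The vector $\one$ has $t=1$ and $z=0$, and $h\ge0$ whenever $t\ge|z|$. For $M\subset[m]$ write $z[M]=\sum_{i\in M}z_i$ and $M^c=[m]\setminus M$.

\medskip
\noindent\textit{Sign matrices with constant row sums.}
Let $S$ be a $w\times w$ sign matrix with exactly $l$ entries $-1$ in each row, so that its row sums are $r=w-2l$. Let $M_i\subset[m]$ be the set of positions other than $0$ at which row $i$ equals $-1$. Any set of size $l-1$ or $l$ can occur, and $(Sh)_i=rt+z[M_i^c]-z[M_i]$. Take $M_0=M$ with $|M|=l$ and $M_i=(M\setminus X_i)\cup Y_i$. Then
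\begin{equation}\label{action}
t(Sh)=rt+z[M^c]-z[M],\qquad z(Sh)=2Qz,\qquad(Qz)_i=z[X_i]-z[Y_i],
\end{equation}
where the sets $X_i$ and $Y_i$ are subject only to
\[
X_i\subset M,\qquad Y_i\subset M^c,\qquad|X_i|-|Y_i|\in\{0,1\}.
\]
A matrix $Q$ that arises in this way with $l=k$ is called a \emph{gate}. For every $1\le l\le m$ and every \emph{pivot} $o\in M$, one possible choice of $Q$ is
\[
(Tz)_i=z_i\quad(i\in M),\qquad(Tz)_j=z_o-z_j\quad(j\in M^c).
\]
We call $T$ and the corresponding $S$ \emph{idle}. Note that $T^2=I$.

A \emph{shear} with disjoint source $U\subset[m]$ and target $J\subset[m]$ is a map that replaces $z_J$ by $z_J+Zz_U$ and fixes the other coordinates. We call the following $m\times m$ matrices \emph{basic}: signed permutations; diagonal matrices with entries in $\{\frac12,1,2\}$; and shears with $|U|,|J|\le m_0$ for which all entries and all row sums of $Z$ lie in $\{0,\pm1\}$.

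\begin{lemma}\label{gates}
There is an even absolute constant $\nu_0$ such that $2Q$ is a product of $\nu_0$ gates for every basic matrix $Q$.
\end{lemma}

\begin{proof}
Call a matrix \emph{cheap} if it is a product of at most $C$ pairs of gates. Since we may pad a product with idle pairs, it suffices to show that signed permutations, basic shears and the doubling of any set of coordinates are cheap. A permutation $\Pi$ is cheap because $\Pi=(\Pi T)T$ and $\Pi T$ is a gate.

Let $U,V,J$ be disjoint sets of size at most $m_0$. As $m_0<k\le m-2m_0$, there is a set $M\supset U$ of size $k$ disjoint from $V\cup J$, and a pivot $o\in M\setminus U$. For $j\in J$ take $U_j,U_j'\subset U$ and $V_j\subset V$ with $|U_j|-|V_j|\in\{0,1\}$ and $|U_j'|\le1$. Consider two gates that agree with $T$ outside the rows $j\in J$, where they are, respectively,
\[
z_o+z[U_j]-z[V_j]-z_j\qquad\text{and}\qquad z_o+z[U_j']-z_j .
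\]
Applying the first and then the second fixes the coordinates outside $J$ and gives
\begin{equation}\label{two}
z_j\mapsto z_j+z[V_j]-z[U_j]+z[U_j'],\qquad j\in J.
\end{equation}

Call a shear \emph{sparse} if each row of $Z$ has at most one nonzero entry, equal to $\pm1$. Taking $V=\emptyset$ in \eqref{two}, and cutting the source and the target into at most seven pieces each, we see that sparse shears of any size are cheap. Three sparse shears give $(z_i,z_j)\mapsto(z_j,-z_i)$ simultaneously on any family of disjoint pairs. Hence all signed permutations are cheap. Up to a sparse shear, a basic shear adds $z[P_j]-z[P_j']$ to $z_j$, where $P_j,P_j'$ are subsets of its source of equal size. Take a set $E$ of size $m_0$ disjoint from the source and the target, and subsets $E_j\subset E$ with $|E_j|=|P_j|$. By \eqref{two} we can add first $z[P_j]-z[E_j]$ and then $z[E_j]-z[P_j']$. So basic shears are cheap.

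For doubling we use the map
\[
\Delta(z_1,\dots,z_5)=(z_1-z_3,\ z_2-z_3,\ z_1+z_2-z_4,\ z_1+z_2-z_5,\ z_1+z_2-z_4-z_5),
\]
which has determinant $\pm2$. Fix $M$ of size $k$ and choose at most $\lfloor(m-k)/3\rfloor$ disjoint groups of five indices, the first two in $M$ and the other three in $M^c$. This is possible because $m-k\le k+1$ and $k\ge2$. Let $Q$ act as $\Delta$ on each group and have the rows of $T$ elsewhere. Then $Q$ is a gate. Let $T'$ have the rows of $I$ on the groups and those of $T$ elsewhere. The matrix $TT'$ is a sparse shear up to signs, so $QT'=(QT)(TT')$ is cheap. It acts as $\Delta$ on each group and fixes the other coordinates. By the Smith normal form, a fixed sequence of elementary integer row and column operations turns $\Delta$ into $\diag(2,1,1,1,1)$. Performed in all groups at once, these operations are sparse shears and signed permutations. Thus we can double any $\lfloor(m-k)/3\rfloor$ or fewer coordinates. This number is at least $m/10$, so ten rounds suffice for any set of coordinates.
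\end{proof}

An $m\times m$ matrix $A$ is \emph{$b$-admissible} if it is $2^b$-bounded and $|\det A|$ is an integer power of $2$. Factorizations into a bounded number of block shears are classical, see for example \cite{VW}. In the next proof we need one with bounded coefficients.

\begin{lemma}\label{factor}
There is a number $N\le Cb$, depending only on $b$, such that for every $b$-admissible $A$ there are basic matrices $Q_1,\dots,Q_N$ with
\[
\|Q_N\cdots Q_1-A\|\le2^{-b}\qquad\text{and}\qquad\|Q_j\cdots Q_1\|\le2^{Cb}\quad(j\le N).
\]
\end{lemma}

\begin{proof}
Call a matrix \emph{short} if it is a product of at most $C$ signed permutations and shears with coefficients in $[-2,2]$. Whitehead's identity
\[
\begin{pmatrix}I&X\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\-X^{-1}&I\end{pmatrix}
\begin{pmatrix}I&X\\0&I\end{pmatrix}
=\begin{pmatrix}0&X\\-X^{-1}&0\end{pmatrix}
\]
shows that $\diag(X,X^{-1},I)$ is short if $X$ is $2$-bounded. A plane rotation by an angle $|\varphi|\le\pi/2$ is the product of three shears with coefficients $-\tan(\varphi/2)$, $\sin\varphi$ and $-\tan(\varphi/2)$. So every direct sum of plane rotations and signs is short. An orthogonal matrix $O$ of order at most $m/2$ equals $XO'X^{-1}$, with $X$ orthogonal and $O'$ such a direct sum. Therefore
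\[
\diag(O,I)=\diag(X,X^{-1},I)\,\diag(O',I)\,\diag(X^{-1},X,I)
\]
is short. By the cosine--sine decomposition \cite{GV}, an orthogonal matrix of order $m'$ equals $\diag(O_1,O_2)\,O'\,\diag(O_3,O_4)$, where the $O_i$ are orthogonal of order at most $\lceil m'/2\rceil$ and $O'$ rotates disjoint coordinate planes. Using this twice we find that every orthogonal $m\times m$ matrix is short.

Write the product of the first $i$ singular values of $A$ as $2^{n_i}x_i$, with $n_i\in\mathbb Z$ and $x_i\in[1,2)$. Then $x_0=x_m=1$. The matrix $\diag(x_i/x_{i-1})_{i\in[m]}$ is the product over $1\le i<m$ of the matrices $\diag(x_i,1/x_i)$ placed in the positions $i,i+1$. Grouping the odd and the even $i$, we see that it is short. By the singular value decomposition, $A$ is thus a product of two short matrices and of $\diag(2^{n_i-n_{i-1}})$. The last matrix is a product of at most $b+1$ basic matrices.

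Cut the shears so that their sources and targets have size at most $m_0$, and round their coefficients to multiples of $2^{-q}$. For a suitable $q\le Cb$ this changes the product by at most $2^{-b}$. It remains to factor a rounded shear $z_J\mapsto z_J+Zz_U$.

For an integer vector $v$ choose a vector $c$ with entries $\pm1$ where $v$ is odd and $0$ elsewhere, such that $|\sum c_i|\le1$. Replacing $c$ by $-c$ if necessary, we have $\sum c_i\sign(v_i)\ge0$. Then $(v-c)/2$ is an integer vector whose $\ell_1$ norm is at most half that of $v$. Iterating this on the rows of $2^qZ$, whose $\ell_1$ norms are less than $2^{q+b+1}$, gives
\[
Z=\sum_{j=0}^{q+b}2^{j-q}Z_j,
\]
where each $Z_j$ defines a basic shear. Now halve $z_U$ $q$ times; for $j=0,\dots,q+b$ apply the shear $Z_j$ and then double $z_U$; and finally halve $z_U$ $b+1$ times. This realizes the shear, and the partial products have norm at most $2^{Cb}$. We pad with identity matrices to reach a common length $N$.
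\end{proof}

\medskip
\noindent\textit{Regular layers.}
Fix an even integer $\nu>\nu_0$ with $2^{-\nu_0}(3/2)^{\nu-\nu_0}\ge4$, and put
\[
a:=2^{-1-1/\nu},\qquad\text{so that}\qquad(2a)^\nu=\tfrac12 .
\]
A \emph{regular layer} is a map $h\mapsto\sigma(a(Sh+s\one))$, where $S$ is a sign matrix with constant row sum $r>0$ and $s\in\{0,\pm1\}$. The value $s=0$ is used only for networks without shifts. A sequence of layers is \emph{transparent} at $h$ if all arguments of $\sigma$ are nonnegative on the input $h$. In that case it acts on $h$ as the affine map obtained by deleting $\sigma$. The \emph{linear part} of this map does not depend on the shifts. For regular layers it multiplies $\one$ by the product of the numbers $ar$, which we call the \emph{gain}.

For a sequence of regular layers with $\sigma$ deleted, let $(t^{(j)},z^{(j)})$ be the state and $\Lambda_j$ the gain after $j$ layers. By \eqref{action}, $z^{(j)}$ depends only on $z^{(0)}$, and
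\begin{equation}\label{level}
\frac{t^{(j)}}{\Lambda_j}=t^{(0)}+\sum_{i=1}^j\frac{as_i+\xi_i}{\Lambda_i},\qquad|\xi_i|\le w|z^{(i-1)}|.
\end{equation}
Hence the sequence is transparent provided that
\begin{equation}\label{transp}
t^{(0)}+\sum_{i=1}^j\frac{as_i}{\Lambda_i}\ \ge\ \omega:=\sum_{i\ge1}\frac{w|z^{(i-1)}|+|z^{(i)}|}{\Lambda_i}\qquad\text{for all }j\ge1 .
\end{equation}

The \emph{block} of a basic matrix $Q$ consists of $\nu$ regular layers with row sum $\kappa$: the $\nu_0$ layers given by Lemma \ref{gates}, followed by idle pairs. It maps $z$ to $(2a)^\nu2Qz=Qz$, and its gain is $\lambda=(a\kappa)^\nu\le\frac12$. Let $\sK$ be the block of the identity. Let $\sE$ be obtained from $\sK$ by using $l=k-1$, that is, row sum $\kappa+2$, in the last $\nu-\nu_0$ layers. It also fixes $z$, and its gain is
\[
\mu=\tfrac12(\kappa/2)^{\nu_0}(1+\kappa/2)^{\nu-\nu_0}\ge2 .
\]
The linear parts of $\sE$ and $\sK$ send $t$ to $\mu t+\ell_+(z)$ and $\lambda t+\ell_-(z)$, where $\|\ell_\pm\|\le w^C$. So they multiply the linear forms
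\[
t_+=t+\frac{\ell_+(z)}{\mu-1}\qquad\text{and}\qquad t_-=t+\frac{\ell_-(z)}{\lambda-1}
\]
by $\mu$ and by $\lambda$, respectively. The difference $\psi:=t_+-t_-$ is a linear form in $z$. By \eqref{action}, changing the pivot of the last idle pair of $\sK$ from $o$ to $o'$ adds $(m-k)(z_{o'}-z_o)/2$ to $\ell_-$. This form has norm greater than $2$, so we can choose the pivot such that
\begin{equation}\label{psi}
1\le\|\psi\|\le w^C .
\end{equation}

\begin{lemma}\label{linear}
For every $\Lambda_*\in[2^{-b},2^b]$ there is a number $\Lambda\in[\Lambda_*,\mu\Lambda_*)$ with the following property. For every $b$-admissible $A$ there is a sequence of at most $Cb$ regular layers with gain $\Lambda$ whose linear part is within $2^{-b}$ of the map $H_A$ defined by
\[
t_-(H_Ah)=\Lambda t_+(h),\qquad z(H_Ah)=Az(h).
\]
If all $s_i=1$, or all $s_i=0$, then its affine map sends $0$ to $c\one$ with $0\le c\le C(1+\Lambda)$, and it is transparent whenever
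\[
t(h)\ge w^C\big(1+\|A\|/\Lambda\big)|z(h)|.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{factor} with a sufficiently large multiple of $b$ in place of $b$, and put $\tilde A=Q_N\cdots Q_1$. We use $q$ copies of $\sE$, then the blocks of $Q_1,\dots,Q_N$, and then $q'$ copies of $\sK$. The gain is $\Lambda=\mu^q\lambda^{N+q'}$. The first part multiplies $t_+$ by $\mu^q$ and fixes $z$. After the second part, the linear part has produced the coordinates $\tilde Az$ and $t_-=\mu^q\lambda^Nt_+(h)+\ell(z)$, where $\ell$ does not depend on $q$ and $\|\ell\|\le2^{Cb}$. At the end the coordinates are therefore
\[
\tilde Az\qquad\text{and}\qquad t_-=\Lambda t_+(h)+\lambda^{q'}\ell(z).
\]
Let $q'$ be a large multiple of $b$, and then let $q$ be minimal with $\Lambda\ge\Lambda_*$. These choices do not depend on $A$, we have $1\le q\le Cb$, and the linear part is within $2^{-b}$ of $H_A$.

In the first part the gains $\Lambda_j$ grow geometrically from block to block and $|z^{(j)}|\le w^C|z|$. In the second part, which has at most $Cb$ layers, $\Lambda_j\ge2^{q'-b}$ and $|z^{(j)}|\le2^{Cb}|z|$, with $C$ independent of $q'$. In the third part the gains decrease geometrically to $\Lambda$ and $|z^{(j)}|\le w^C|\tilde Az|$. For large $q'$ we get
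\[
\sum_j1/\Lambda_j\le C(1+1/\Lambda)\qquad\text{and}\qquad\omega\le w^C\big(1+\|\tilde A\|/\Lambda\big)|z|.
\]
Since $\|\tilde A\|\le\|A\|+\Lambda$, the remaining claims follow from \eqref{level} and \eqref{transp}.
\end{proof}

Fix an absolute constant $R\ge2$ so large that any three or fewer sequences from Lemma \ref{linear} with $\Lambda_*\le1$, applied in turn, take $c\one$ with $c\in[0,2]$ to $c'\one$ with $c'\le R$.

\begin{lemma}\label{steer}
For every $\delta\in(0,\frac12]$ there is a sequence of at most $C\log(1/\delta)$ regular layers, with a $w^C$-bounded linear part $\Phi$ and gain $\phi\in[1,C]$, such that the following holds. For all $c\in[0,R]$ and $c^*\in[\frac12,2]$ the signs $s_j\in\{\pm1\}$ can be chosen so that, for some $c'$ with $|c'-c^*|\le\delta$, the layers map
\[
c\one+u\mapsto c'\one+\Phi u\qquad\text{whenever }|u|\le w^{-C}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma\ge2$ be an absolute constant such that the gains of all initial segments of $\sE$ and $\sK$ lie in $[1/\Gamma,\Gamma]$. Fix $i_0$ with $\Gamma^32^{-i_0}\le\frac18$, and let $i_1>i_0$ exceed $\lceil\log(1/\delta)\rceil$ by a large constant. In the \emph{ascent} we apply $\sE$ until the gain is at least $2^{i_1}$. The \emph{descent} consists of stages $i=i_1,i_1-1,\dots,i_0$. Stage $i$ has $N_0$ blocks, where $N_0$ is a large constant; a block is $\sK$ if the gain so far exceeds $2^i$, and $\sE$ otherwise. By induction, the gain lies in $[2^i/\Gamma,\Gamma2^i]$ after each block of stage $i$, and
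\[
2^i/\Gamma^3\le\Lambda_j\le\Gamma^32^i
\]
for every layer $j$ of that stage. Hence $8\le\phi\le C$ and $\sum_j1/\Lambda_j\le C$. All blocks fix $z$. So $\Phi$ is $w^C$-bounded by \eqref{level}, and $\omega\le w^C|u|$.

Take $s_j=1$ throughout the ascent. There the numbers $c+\sum_{i\le j}a/\Lambda_i$ are at least $a/\Lambda_1=1/\kappa\ge\frac12$. The last of them, $x^\circ$, is bounded by a constant that does not depend on $N_0$. We choose the signs of the descent greedily, starting from its end. For the last layer put $x_j=x^*:=c^*/\phi\in[1/C,\frac14]$, and define
\[
x_{j-1}=x_j-\frac{as_j}{\Lambda_j},\qquad s_j=-1\ \text{ if }x_j<x^\circ,\qquad s_j=1\ \text{ otherwise}.
\]
Every move has length at most $\frac18$, and a move downwards starts from a value of at least $\frac12$. Thus $x_j\ge x^*$ throughout.

We claim that after going through stage $i$ the distance to $x^\circ$ is at most $\Gamma^32^{-i}$. This stage makes at least $N_0$ moves towards $x^\circ$, of lengths between $a2^{-i}/\Gamma^3$ and $\Gamma^32^{-i}$. Each move reduces the distance by its length until the distance is at most $\Gamma^32^{-i}$, and from then on this bound persists. The initial distance is at most $x^\circ$ for $i=i_0$, and at most $2\Gamma^32^{-i}$ for $i>i_0$ by induction. So the claim holds if $N_0$ is large enough.

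With these signs, the sums $c+\sum_{i\le j}as_i/\Lambda_i$ in the descent differ from $x_j$ by a fixed number of modulus at most $\Gamma^32^{-i_1}$. By the choice of $i_1$ they are at least $x^*/2$, and the last one equals $c'/\phi$ with $|c'-c^*|\le\delta$. Transparency follows from \eqref{transp}, as $t^{(0)}=c+t(u)$.
\end{proof}

We refer to Lemma \ref{steer} as \emph{steering to $c^*$}. The next lemma is the main step: near the line $\R\one$, binary layers realize every affine map of all $w$ coordinates, up to a scalar.

\begin{lemma}\label{affine}
Let $G\in\R^{w\times w}$ and $v\in\R^w$ satisfy $\|G\|,|v|\le2^b$. Let $c\in[0,R]$ and $0<\eta\le2^{-Cb}$. Then there are $\theta\in[1,2)$ and at most $C\log(1/\eta)$ layers of width $w$, with all weights and shifts $\pm a$, that map
\[
c\one+\eta y\ \mapsto\ \kappa^{-1}\one+\theta\eta\big(Gy+v+\zeta(y)\big),\qquad|\zeta(y)|\le2^{-b},
\]
for all $|y|\le2^b$.
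\end{lemma}

\begin{proof}
Raising the small singular values of $G$ to $2^{-3b}$ changes $Gy$ by at most $2^{-2b}$, so we may assume that $G$ is $2^{3b}$-bounded. Choose an orthogonal $O$ with $OG^{-1}v=\tau\one$ for some $\tau$. Our map is the composition of $y\mapsto Oy$ and $y\mapsto GO^{-1}(y+\tau\one)$, and the scalar $\theta$ produced for the first can be absorbed in the matrix and the number $\tau$ of the second. After replacing $b$ by a multiple of it, it therefore suffices to treat the maps
\[
y\mapsto G(y+\tau\one),\qquad G\text{ is $2^b$-bounded},\quad|\tau|\le2^b.
\]
Let $b'$ be a large multiple of $b$. Below, the constants in $O(b)$ do not depend on this multiple or on $\eta$. Take $\Lambda\in[1,\mu)$ from Lemma \ref{linear} with parameters $b'$ and $\Lambda_*=1$, and take $\Phi$ and $\phi$ from Lemma \ref{steer} with $\delta=\eta2^{-b'}$. We shall use that if two vectors in $\R^m$, or two linear forms, have norms between $2^{-O(b)}$ and $2^{O(b)}$, then a $2^{O(b)}$-bounded matrix of determinant $1$ takes one to the other. Indeed, one rotates and rescales two axes by reciprocal factors.

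\emph{Maps that preserve the line $\R\one$.} Consider a map
\begin{equation}\label{P}
P(t,z)=(\Lambda^3t+\ell(z),Az),\qquad\|\ell\|\le2^{O(b)},\quad A\text{ is $O(b)$-admissible}.
\end{equation}
For any invertible $A_1,A_2$ the product $H_{AA_2^{-1}}H_{A_2A_1^{-1}}H_{A_1}$ produces the coordinates
\[
Az\qquad\text{and}\qquad t_-=\Lambda^3t_++\Lambda^2\psi(A_1z)+\Lambda\psi(A_2z).
\]
It equals $P$ if $\psi\circ A_2=\chi-\Lambda\,\psi\circ A_1$, where $\chi=(t_-\circ P-\Lambda^3t_+)/\Lambda$ is a linear form in $z$ of norm at most $2^{O(b)}$. By \eqref{psi}, for one of the choices $A_1=\pm I$ the right side has norm at least $1$. We can then solve for a $2^{O(b)}$-bounded $A_2$ of determinant $1$. Thus $P$ is a product of three maps $H_{A'}$ with $O(b)$-admissible $A'$.

\emph{A layer that moves the line.} Let $S$ be idle with row sum $\kappa$, and take $i\in M\setminus\{o\}$ and $j\in M^c$. The entry $(j,i)$ of $S$ is $-1$. Change it to $+1$ and call the new matrix $S'$. Give row $j$ the shift $-a$ and all other rows the shift $a$. The resulting layer maps
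\begin{equation}\label{special}
\one+u\mapsto a(\kappa+1)\one+aS'u\qquad\text{for }|u|\le1/w .
\end{equation}
We have $z(S'h)=2Tz+2(t+z_i)e_j$. From this vector one reads off $t-z_j$ and all coordinates of $z$ other than $z_j$, and then $t(S'h)$ gives $\kappa t+z_j$. Hence $S'$ is $w^C$-bounded. So is $\Psi:=aS'\Phi$, and $z(\Psi\one)=2a\phi e_j$.

\emph{Factorization.} Put $G'=\Phi^{-1}G\Phi^{-1}$. Adding a small multiple of $e_1e_0^\top$, of a suitable sign, to $G'$, we can ensure that $|z(G'\one)|\ge2^{-O(b)}$ while changing $G$ by at most $2^{-4b}$. This changes $G(y+\tau\one)$ by at most $2^{-2b}$. Choose $\theta\in[1,2)$ such that
\begin{equation}\label{det}
\frac{\theta^w|\det G'|}{\Lambda^6|\det\Psi|}
\end{equation}
is an integer power of $2$. Since $z(\Psi\one)$ and $z(G'\one)$ are not too small, there is a map $P_1$ of the form \eqref{P}, with $\det A=1$, that takes $\Lambda^3\Psi\one$ to $\theta G'\one$. Put $P_2=(P_1\Psi)^{-1}\theta G'$. This map is $2^{O(b)}$-bounded, it satisfies $P_2\one=\Lambda^3\one$, and the determinant of its action on $z$ has modulus \eqref{det}. So $P_2$ is of the form \eqref{P} too, and
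\[
\theta G=\Phi\,P_1\,(aS')\,\Phi\,P_2\,\Phi .
\]

\emph{The layers.} We steer to $1$, apply $P_2$, steer to $1+\phi^2\Lambda^3\eta\tau$, apply the layer \eqref{special}, apply $P_1$, and steer to $1/\kappa$. Each $P_i$ is implemented by three sequences from Lemma \ref{linear}, with parameter $b'$ and all shifts positive. If there were no errors, the state before the layer \eqref{special} would be $\one+\eta\Phi P_2\Phi(y+\tau\one)$, and the final state would be $\kappa^{-1}\one+\theta\eta G(y+\tau\one)$.

There are ten pieces, and their linear parts have norm at most $2^{O(b)}$. So the state before each piece is $\bar c\one+u$, where $\bar c$ does not depend on $y$ and $|u|\le2^{O(b)}\eta$; we count the steering errors as part of $u$. We have $\bar c\in[0,R]$ before each steering, $\bar c=1$ before \eqref{special}, and $\bar c\ge\frac12$ before each sequence from Lemma \ref{linear}. Hence all pieces are transparent if $\eta\le2^{-Cb}$. The linear part of each of the six sequences multiplies $\bar c\one$ exactly by $\Lambda$, so its error acts on $u$ only. The total error is at most $2^{O(b)-b'}\eta$, which is at most $2^{-2b}\eta$ for large $b'$. The number of layers is at most $C(b'+\log(1/\eta))$.
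\end{proof}

\begin{lemma}\label{pump}
Suppose that $h\ge0$ and that the regular layer with $S=\one\one^\top-2I$ and $s\in\{0,1\}$ is transparent at $h$. Then any number $j$ of copies of it is transparent at $h$ and multiplies $z$ by $(-2a)^j$. For every $C_1$ there is a $j$, depending only on $C_1$, for which the output satisfies $t\ge w^{C_1}|z|$.
\end{lemma}

\begin{proof}
Let $\gamma_0$ be the mean of the entries of $h$. With $\sigma$ deleted, the state after $j$ layers, divided by $(2a)^j$, is $\gamma_j\one+(-1)^j(h-\gamma_0\one)$, where $\gamma_{j+1}\ge\frac{w-2}2\gamma_j\ge w^{1/3}\gamma_j$. It is nonnegative for $j=0$ and $j=1$, and hence for all $j$. The last claim holds because the entries of $h$ lie in $[0,w\gamma_0]$.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem \ref{main}.}
We may assume that $f$ has exactly $L$ hidden layers; if it has fewer, the same construction stops earlier. Let $b=\lceil\log(4wL\rho(f)/\varepsilon)\rceil$. Suppose that $\hat y_0=y_0$ and
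\begin{equation}\label{track}
|\hat y_{i+1}-\sigma(W_i\hat y_i+v_i)|\le2^{-b}.
\end{equation}
Since $\sigma$ is $1$-Lipschitz and $|y_i|\le(\sqrt w+L)\rho(f)$, induction gives $|\hat y_i-y_i|\le i\rho(f)2^{-b}$ and $|\hat y_i|\le2^b$. In the same way, any number within $2^{-b}$ of $W_L\hat y_L+v_L$ is within $(L+1)\rho(f)2^{-b}\le\varepsilon$ of $f(x)$. So it suffices to produce such vectors $\hat y_i$, in an encoded form, and such an output.

\emph{Part (i).} Pad the input and the hidden layers of $f$ with zeros to dimension $w$. The columns of the first binary layer that belong to the padded inputs are deleted at the end. Let $\eta=2^{-C_2b}$, where $C_2$ is a large integer. None of the bounds $w^C$ and $2^{O(b)}$ below depends on $C_2$.

The layer of Lemma \ref{pump} with $s=1$ is transparent on $[0,1]^w$, because $1+\sum_jx_j-2x_i\ge0$ there; this observation is taken from \cite{B}. We apply a bounded number of copies of it. After that, the sequence of Lemma \ref{linear} with $A=\eta I$, $\Lambda_*=\eta$, positive shifts and parameter $2C_2b$ is transparent. Its linear part is within $\eta^2$ of $H_A$, and $H_A/\eta$ is $w^C$-bounded. So the state now has the form
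\begin{equation}\label{state}
c\one+\eta(N_i\hat y_i+u_i),\qquad c\in[0,R],\quad N_i\text{ is $w^C$-bounded},\quad|u_i|\le w^C,
\end{equation}
with $i=0$, where $c$, $N_i$ and $u_i$ do not depend on $x$.

Assume \eqref{state} for some $i<L$. Let $S$ be an idle sign matrix with row sum $\kappa$, which is $w^C$-bounded by \eqref{action}. Apply Lemma \ref{affine}, with a parameter $O(b)$, to the affine map that takes $N_iy+u_i$ to $S^{-1}(W_iy+v_i)$. Then apply the regular layer with matrix $S$ and $s=-1$. As $S(\kappa^{-1}\one)-\one=0$, the state becomes
\[
a\theta\eta\,\hat y_{i+1},\qquad\text{where}\qquad\hat y_{i+1}:=\sigma(W_i\hat y_i+v_i+S\zeta)\quad\text{and}\quad|S\zeta|\le2^{-b}.
\]
This gives \eqref{track}, and also \eqref{state} for $i+1$, with $c=0$, $u_{i+1}=0$ and $N_{i+1}=a\theta I$.

For $i=L$ apply Lemma \ref{affine} to the map that takes $N_Ly+u_L$ to $\big((W_Ly+v_L)/a-1\big)e_1$. The new state has $t\ge\frac14$ and $|z|\le2^{O(b)}\eta$. Hence the sequence of Lemma \ref{linear} with
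\[
A=\diag\big(1/(\theta\eta),\ \theta\eta,\ 1,\dots,1\big),\qquad\Lambda_*=1/\eta,
\]
positive shifts and parameter $2C_2b$ is transparent at it. After this sequence $z_1=h_1-h_0$ is within $2^{-b}$ of $(W_L\hat y_L+v_L)/a-1$. We keep only the neurons $0$ and $1$ of the last hidden layer and output $ah_1-ah_0+a$. The network has at most $CLb$ hidden layers.

\emph{Part (ii).} Now all shifts are absent. Rename $w'$ as $w$, so that $w\ge6$ is even, and pad the input and the hidden layers of $f$ to dimension $m\ge d+1$. Call a state $h$ \emph{ordered} if $h_0\ge h_i\ge0$ for all $i$, and write $h^\circ=(h_1,\dots,h_m)$. The first layer computes $h_i=a(1+\sum_jx_j-2x_i)$ for $i\in[d]$, and $h_i=a(1+\sum_jx_j)$ for the other $i$. This state is ordered, and $y_0=N_0h^\circ$ for a matrix $N_0$ with $\|N_0\|\le w^C$.

Given an ordered state, we first compute
\[
h_0'=a\sum_jh_j,\qquad h_i'=h_0'-2ah_i\quad(i\in[m]).
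\]
Then $h'\ge0$, $z(h')=-2ah^\circ$ and $\sum_jh_j'\ge(w-2)h_0'\ge2h_i'$ for all $i$. So Lemma \ref{pump} applies. After it, any sequence of Lemma \ref{linear} with $\Lambda_*\ge\|A\|$ is transparent. Every $m\times m$ matrix of norm $2^{O(b)}$ becomes $O(b)$-admissible after we raise its small singular values and multiply it by some $\theta\in[1,2)$. Therefore, for any $G$ of norm $2^{O(b)}$, at most $Cb$ layers take every ordered state $h$ to a state $h''\ge0$ with
\begin{equation}\label{hom}
z(h'')=\theta\tilde Gh^\circ ,
\end{equation}
where $\tilde G$ approximates $G$ to any prescribed accuracy $2^{-O(b)}$. If only the first coordinate of \eqref{hom} is needed, we may take $\theta=1$, because the other rows of $G$ can be used to fix the determinant.

Next, let $S$ be idle with $l=w/2$. Its row sums vanish, so $g=Sh''$ depends only on $z=z(h'')$, and it determines $z$ through $z(g)=2Tz$. By \eqref{action},
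\[
2g_0=|M^c|(g_o-g_0)-\sum_{i\in[m]}(g_i-g_0).
\]
Thus for $j\in M^c$ the entry $g_j$ is a combination of the others with coefficients of modulus at most $w$. The $m$ rows that remain after deleting row $j$ therefore compute $Zz$, for a $w^C$-bounded matrix $Z$. Together with a row of ones they form a layer that maps $h''\ge0$ to the ordered state $\big(a\sum_jh_j'',\ a\sigma(Zz)\big)$.

If $\hat y_i=N_ih^\circ$, we use \eqref{hom} with $G=Z^{-1}W_iN_i$ and then this layer. The new state is ordered, and $\hat y_{i+1}:=h^\circ/(a\theta)$ satisfies \eqref{track}. At the end we use \eqref{hom} with $\theta=1$ and first row $W_LN_L/a$, keep the neurons $0$ and $1$, and output $ah_1''-ah_0''$. Again there are at most $CLb$ hidden layers. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{sharp}.}
For $f\in\cG_{[-B,B]}(L,w)$ we have $\rho(f)\le2(Bw)^{L+2}$, so the upper bound follows from Theorem \ref{main}. Let $\cH$ be $\cG_{\mathcal A}(D,w)$ or $\cF_{\mathcal A}(D,w)$, where $\mathcal A$ has two elements and $w\ge2$ is at least the dimension of $y_0$. There are at most $w^{D+1}$ architectures, each with at most $(D+1)(w^2+w)$ parameters. Hence
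\begin{equation}\label{card}
\log\card(\cH)\le2w^2(D+1).
\end{equation}
By \cite[Theorem 2.1]{OB}, for $w,L\ge60$, $B\ge1$ and $0<\varepsilon'<\frac12$, the logarithm of the $\varepsilon'$-covering number of $\cG_{[-B,B]}(L-1,w)$ in $\|\cdot\|_\infty$ is at least $cw^2L\log((w+1)^LB^L/\varepsilon')$, with an absolute constant $c>0$. A set that approximates this class within $\varepsilon$ yields a $2\varepsilon$-covering of no larger cardinality. Comparing with \eqref{card} bounds $D^*+1$ from below by a constant times $D(L,w,B,\varepsilon)$. Finally, $D^*\ge1$, since no affine function is within $\varepsilon<\frac14$ of $|x_1-\frac12|$. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{width}.}
The class $\bigcup_L\cG(L,w)$ is dense in $C([0,1]^d)$ if and only if $w\ge d+1$ \cite{HS}, and in $L^p([0,1]^d)$ if and only if $w\ge\max\{d,2\}$ \cite[Theorem 1]{KMP}. It contains the binary class, and for $w\ge\max\{d,6\}$ it lies in the uniform closure of the latter by Theorem \ref{main}. \qed

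\medskip
\noindent\textit{Proof of Corollary \ref{holder}.}
Constants may now depend on $\beta$, $d$ and $K$. By \cite[Theorem 3.1]{N}, after rescaling the output, there is an integer $A$ such that for all $N\ge2$ and $L\ge1$ every $f_0\in\mathcal C^\beta_d(K)$ is within $C(N^2L^2\log N)^{-\beta/d}$ of a network $f\in\cG_{[-B,B]}(AL,AN)$, where $B=\max\{K,1\}$. Take
\[
N=\lfloor(w-3)/A\rfloor,\qquad L=\big\lfloor\sqrt{D/(C_1\log w)}\big\rfloor,\qquad\varepsilon=(w^2D)^{-\beta/d}.
\]
With one more neuron carrying the constant $1$, the network $f$ also belongs to $\cF_{[-B,B]}(AL,w-2)$. Either part of Theorem \ref{main} gives a binary network of width at most $w$ within $\varepsilon$ of $f$. Since $D\le4C_1L^2\log w$, its depth is at most $C(1+\log C_1)L^2\log w$, with $C$ independent of $C_1$. This is at most $D$ if $C_1$ is large. As $N^2L^2\log N$ is of order $w^2D$, the upper bound follows. The lower bound follows from \eqref{card}, because the $\varepsilon$-entropy of $\mathcal C^\beta_d(K)$ is of order $\varepsilon^{-d/\beta}$ \cite{KT}. \qed

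\medskip
\noindent\textit{Proof of Theorem \ref{reg}.}
Truncation does not increase the distance to $f_0$. So \cite[Lemma 4]{SH}, applied to the truncated finite class, gives
\[
R(\hat f_n,f_0)\le4\Big[\min_{g\in\cH}\EX\big(g(X)-f_0(X)\big)^2+F^2\,\frac{18\log\card(\cH)+72}{n}\Big].
\]
We bound the cardinality by \eqref{card}. In (i), Theorem \ref{sharp} provides for each $f\in\cG_{[-B,B]}(L,w)$ a network $g\in\cH$ with $(g-f_0)^2\le2(f-f_0)^2+2n^{-2}$. In (ii), Corollary \ref{holder} bounds the minimum by $C(w^2D)^{-2\beta/d}$, and both terms are of order $n^{-2\beta/(2\beta+d)}$. \qed

\end{document}
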